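# A Short Proof That Piecemeal Experiments Underdetermine Almost Every Causal Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that no experiment can measure more than $k$ variables. Mayo-Wilson [2019] proves that, as the total number of variables grows, almost every causal graph has rivals that such experiments cannot exclude by independence tests, although one large observational study could. He also proves that the average number of rivals tends to infinity. I give a short, self-contained proof of both claims. It rests on two facts: every clique on $k+1$ variables contains an undetectable edge, and any set of variables can be completed to a clique without creating a cycle. The proof supplies explicit exponential rates. It also improves Mayo-Wilson's bound on the number of undetectable edges, which he had conjectured to be optimal.

## Introduction

An agronomist wants to know whether irrigation affects crop yield directly, or only through weeds and fungus. She may run as many field trials as she likes, but each trial can record only three quantities. Will enough trials settle her question? If her evidence consists of independence tests, they may not. Mayo-Wilson [2011, 2014] identified this difficulty for observational studies, and Mayo-Wilson [2019] showed that it survives experimentation.

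I take the main theorem of the latter paper to be its claim about large numbers of variables, stated there in two parts as Theorems 7 and 8: underdetermination becomes almost universal, and its average extent grows without bound. The published argument has two ingredients. The first is a lemma saying that an edge is undetectable if $k-1$ disjoint directed paths bypass it. Its proof runs through six subcases, the last of which divides into four further alternatives. The second is a result on copies of a fixed graph in a large random DAG, imported from [Mayo-Wilson, 2012, Lemma 15].

I assume neither ingredient. I prove the first, with the same threshold $k-1$, from one observation: an edge can matter to an independence test only if a variable in the test lies downstream of it. That variable takes up one of the $k$ measurements. So either some bypass is unmeasured, or the bypasses take up all the other measurements, and in each case the dependence can be read off immediately. I replace the second ingredient by a one-paragraph count of cliques. Section one fixes definitions, and section two states the results. Complete proofs are in the appendix.

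Several ideas below are borrowed. The bypass lemma is Mayo-Wilson's, as are the ideas of substituting a bypass for the edge and of counting measured variables on the bypasses. The description of d-separation by walks is standard [Shachter, 1998, Koster, 2002], though I include a proof. Jahn et al. [2025] bound the size of Markov equivalence classes, for other kinds of graphs, by making independent changes in disjoint subgraphs and applying Jensen's inequality, and I finish in the same way. My contribution is the argument that eliminates the subcases, together with the reduction to cliques.[^1]

There are also related results for different kinds of evidence. Wienöbst and Liśkiewicz [2020] and Kocaoglu [2023] characterize what can be learned from small conditioning sets without interventions. Mazaheri et al. [2026] obtain a similar disjoint-paths condition when interventions have bounded size and the evidence consists of changes in marginal distributions.

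[^1]: Dividing the vertices into blocks is a routine device in random graph theory, and I claim no priority for it. My comparisons are with the proofs printed in [Mayo-Wilson, 2019]. I have not examined the dissertation's proof of Lemma 15.

## 1 Preliminaries

### 1.1 Graphs and Independence

All graphs are directed acyclic graphs (DAGs) on a fixed set $\mathcal V$ of $n$ labelled variables. Every DAG has a **topological order**, that is, an ordering of $\mathcal V$ in which all edges point forward. Its **skeleton** is its set of adjacent pairs, and a **clique** is a set of pairwise adjacent vertices. I count each vertex among its own descendants.

An interior vertex of a path is a **collider** if both neighboring edges of the path point into it, and a **non-collider** otherwise. Distinct vertices $X,Y\notin\mathcal W$ are **d-connected given** $\mathcal W$ if they are joined by a path on which every non-collider lies outside $\mathcal W$ and every collider has a descendant in $\mathcal W$. Otherwise they are **d-separated**. Two sets are d-separated just in case each member of one is d-separated from each member of the other, so only pairs need to be considered.

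Under the causal Markov and faithfulness conditions, d-separation coincides with conditional independence [Spirtes et al., 2000]. Two DAGs are **I-indistinguishable** if they have the same d-separations, and **I-distinguishable** otherwise.

### 1.2 Experiments

The following definitions are those of Mayo-Wilson [2019]. An **experiment** is a pair $\langle\mathcal E,\mathcal U\rangle$ with $\mathcal E\subseteq\mathcal U\subseteq\mathcal V$. It measures $\mathcal U$ and manipulates $\mathcal E$. Manipulation turns $G$ into the graph $G\|\mathcal E$, in which all edges into members of $\mathcal E$ have been deleted.

Call $G$ and $H$ **$k,j$-indistinguishable**, written $G\equiv_{k,j}H$, if $G\|\mathcal E$ and $H\|\mathcal E$ have the same d-separations among the variables of $\mathcal U$ for every experiment with $|\mathcal U|\le k$ and $|\mathcal E|\le j$. Here the conditioning set must also lie in $\mathcal U$. Throughout, $k\geq 1$ and $0\le j\le k$.[^2]

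The **extent of $k,j$-underdetermination** of $G$ is the largest $r$ for which there are graphs $G_1,\dots,G_r$, each $k,j$-indistinguishable from $G$, such that $G,G_1,\dots,G_r$ are pairwise I-distinguishable. If $r\ge1$, then $G$ is **$k,j$-underdetermined**. Among all DAGs on $\mathcal V$, let $p_{k,j}(n)$ be the fraction that are $k,j$-underdetermined, and let $E_{k,j}(n)$ be the average extent.

[^2]: For $k=0$, just as for $k=1$, all DAGs are indistinguishable. So the results for $k=1$ cover that case too.

## 2 Underdetermination by Piecemeal Experiments

### 2.1 An Example

Suppose the agronomist's graph consists of the two paths

$$\textit{Irrigation}\to\textit{Weeds}\to\textit{Yield},\qquad \textit{Irrigation}\to\textit{Fungus}\to\textit{Yield},$$

and possibly the edge $\textit{Irrigation}\to\textit{Yield}$. Why can no trial with three variables detect that edge?

The edge can matter only to a test that involves *Yield*, and only when *Yield* is not manipulated. This leaves two measurements. If *Weeds* or *Fungus* goes unmeasured, the path through it imitates the edge. If both are measured, then every test involving *Yield* reports dependence anyway: each of the two is a direct cause of *Yield*, and conditioning on *Yield* makes them dependent on each other.

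The same reasoning works inside any DAG and for any $k$, except that a descendant of *Yield* may take the place of *Yield* itself. That is Lemma 2 of the appendix.

### 2.2 The Size and Frequency of the Problem

How many edges can be undetectable at once?

**Theorem 1** *If $k<n$, one can delete $\binom{n-k+1}{2}$ edges from a complete DAG on $n$ variables and obtain a graph that is $k,j$-indistinguishable from it for every $j\le k$.*

The case $k=n-1$ gives Theorem 3 of [Mayo-Wilson, 2019], which says that some adjacency can be missed unless all variables are measured together. Theorem 1 also implies his Theorem 5, which gives a lower bound $f(n,k)$ on the number of edges that can be missed when $j=1$. He conjectures that $f(n,k)$ is an upper bound as well. It is not: $f(6,3)=4$, whereas Theorem 1 gives six edges.

How typical is the loss? The main theorem answers that question.

**Theorem 2 (Main Theorem)** *Let $m=\lfloor n/(k+1)\rfloor$ and $\delta=3^{-\binom{k+1}{2}}$. For every $j\le k$,*

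$$p_{k,j}(n)\ \ge\ 1-(1-\delta)^m\qquad\text{and}\qquad E_{k,j}(n)\ \ge\ 2^{\delta m}-1.$$

*In particular, for fixed $k$ and $j$, $p_{k,j}(n)\to1$ and $E_{k,j}(n)\to\infty$ as $n\to\infty$.*

The two limits are Mayo-Wilson's Theorems 7 and 8. He notes that his proofs give no rate of convergence.

Why use cliques? The edges of a uniformly random DAG are dependent, and the rest of the graph may forbid a prescribed pattern of arrows on a given set of variables. But the rest of the graph can never forbid that set from being a clique. Moreover, however a clique on $k+1$ vertices is oriented, its $k-1$ middle vertices bypass the edge from its first vertex to its last.

## 3 Conclusions and Future Work

Experiments on $k$ variables cannot confirm all the edges of a clique on $k+1$ variables, and almost every large DAG contains such cliques. This suffices for the main theorem.

Two limitations remain. First, I chose $\delta$ for simplicity, so the bounds say little at realistic values of $n$. Finding the true rates would require a finer count. Second, like the theorems they reprove, my results concern independence tests under hard interventions. They do not address Mayo-Wilson's separate results about what distributional assumptions can add.

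# Appendix

## 4 Walks and d-Separation

The facts in this section are standard. I prove them so that nothing below depends on an outside result.

A **walk** is a sequence of vertices, with repetitions allowed, in which consecutive vertices are adjacent. Each interior occurrence of a vertex is a collider or a non-collider, as on a path. A walk is **open** given $\mathcal W$ if all its colliders are in $\mathcal W$ and all its non-colliders are outside $\mathcal W$. Whether a walk is open does not depend on the rest of the graph.

**Lemma 1** *Distinct vertices $X,Y\notin\mathcal W$ are d-connected given $\mathcal W$ if and only if an open walk joins them.*

**Proof:** Take a d-connecting path. At each collider outside $\mathcal W$, insert a trip down a shortest directed path to $\mathcal W$ and back. The result is an open walk.

Conversely, call a walk *active* if its non-colliders are outside $\mathcal W$ and its colliders have descendants in $\mathcal W$. Open walks are active, so it suffices to show that a shortest active walk from $X$ to $Y$ is a path. If a vertex $V$ occurs twice, cut out the segment between the two occurrences. Only the merged occurrence needs checking, and only if it is interior. If it is a non-collider, so was one of the original occurrences, and hence $V\notin\mathcal W$. If it is a collider, the original walk entered the first occurrence along an arrow. By acyclicity, it could not follow arrows all the way back to $V$, so it first reached a collider that is a descendant of $V$. Hence $V$ has a descendant in $\mathcal W$. Either way the shorter walk is active, a contradiction. $\square$

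On an open walk between $X$ and $Y$, a vertex outside $\{X,Y\}\cup\mathcal W$ is neither an endpoint nor a collider. Therefore:

> $(*)$ If an open walk between $X$ and $Y$ uses the edge $A\to B$, then, read from $B$ in the direction of that arrow, it follows arrows until it first meets $\{X,Y\}\cup\mathcal W$ (possibly at $B$ itself).

I will also use the easy part of Verma and Pearl's [1990] theorem: *DAGs with different skeletons are I-distinguishable.* Indeed, adjacent vertices are never d-separated. If instead $X$ and $Y$ are non-adjacent, with $X$ earlier in a topological order, then the set $\mathcal W$ of parents of $Y$ d-separates them. An open walk from $Y$ to $X$ cannot start toward a parent, which would be a non-collider in $\mathcal W$. By $(*)$ it cannot start toward a child either, since no member of $\{X,Y\}\cup\mathcal W$ comes after $Y$.

## 5 $k,j$-Equivalence

The next lemma is Lemma 2 of [Mayo-Wilson, 2019], with a new proof.

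**Lemma 2** *Let $G$ result from deleting an edge $A\to B$ from a DAG $H$. Suppose $G$ contains $k-1$ directed paths from $A$ to $B$ ("bypasses") with pairwise disjoint interiors. Then $G\equiv_{k,j}H$ for every $j\le k$.*

**Proof:** Fix an experiment $\langle\mathcal E,\mathcal U\rangle$ with $|\mathcal U|\le k$, distinct $X,Y\in\mathcal U$, and $\mathcal W\subseteq\mathcal U\setminus\{X,Y\}$. The graphs $G\|\mathcal E$ and $H\|\mathcal E$ have the same open walks, apart from those using $A\to B$. So suppose an open walk $\omega$ from $X$ to $Y$ in $H\|\mathcal E$ uses that edge. By Lemma 1, it suffices to find an open walk from $X$ to $Y$ in $G\|\mathcal E$.

Since the edge survives the manipulation, $B\notin\mathcal E$. By $(*)$, there is a directed path $\pi$ from $B$ to some $Z\in\{X,Y\}\cup\mathcal W$ that avoids $\mathcal W$ before reaching $Z$. By acyclicity, $\pi$ does not use $A\to B$, so it lies in $G\|\mathcal E$.

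**Case 1: Some bypass has no interior vertex in $\mathcal U$.** This bypass survives in $G\|\mathcal E$. Substitute it for each traversal of $A\to B$ in $\omega$. The inserted vertices are non-colliders outside $\mathcal W$. The old occurrences keep their status, because the bypass also points out of $A$ and into $B$. So the new walk is open.

**Case 2: Every bypass has an interior vertex in $\mathcal U$.** By acyclicity, $Z$ is interior to no bypass. As $|\mathcal U|\le k$, the set $\mathcal U$ consists of $Z$ and exactly one interior vertex of each bypass. From any member of $\mathcal U\setminus\{Z\}$, follow its bypass to $B$ and then follow $\pi$. This is a directed path to $Z$ in $G\|\mathcal E$ with no interior vertex in $\mathcal W$. If $Z$ is one of $X$ and $Y$, the path from the other is open. Otherwise $Z\in\mathcal W$, and the paths from $X$ and $Y$ form the open walk $X\to\cdots\to Z\leftarrow\cdots\leftarrow Y$. $\square$

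**Theorem 1** *If $k<n$, one can delete $\binom{n-k+1}{2}$ edges from a complete DAG on $n$ variables and obtain a graph that is $k,j$-indistinguishable from it for every $j\le k$.*

**Proof:** List the vertices in topological order as $V_1,\dots,V_n$. Delete the $\binom{n-k+1}{2}$ edges $V_s\to V_t$ with $t-s\ge k$, one at a time, in order of decreasing $t-s$. When $V_s\to V_t$ is deleted, the bypasses $V_s\to V_{s+i}\to V_t$ for $1\le i<k$ are still present. So Lemma 2 applies at each step. $\square$

To compare this with Mayo-Wilson's Theorem 5, let $2\le k<n$, $h=\lfloor\frac{n-2}{k-1}\rfloor$, and $M=n-1-h(k-1)$. All three cases of his bound are given by

$$f(n,k)=(k-1)^2\binom{h-1}{2}+(k-1)(h-1)+Mh.$$

Cut $V_1,\dots,V_n$ into a single vertex, then $h$ intervals of size $k-1$, then an interval of size $M$. Every pair from distinct, non-neighboring intervals has $t-s\ge k$. The number of such pairs is the displayed expression with $Mh$ replaced by $M(1+(k-1)(h-1))$, which is at least $Mh$. Hence $f(n,k)\le\binom{n-k+1}{2}$.

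**Theorem 2 (Main Theorem)** *Let $m=\lfloor n/(k+1)\rfloor$ and $\delta=3^{-\binom{k+1}{2}}$. For every $j\le k$, we have $p_{k,j}(n)\ge1-(1-\delta)^m$ and $E_{k,j}(n)\ge2^{\delta m}-1$.*

**Proof:** Fix $m$ disjoint blocks of $k+1$ variables, and let $c(G)$ be the number of blocks that are cliques in $G$. If $V_0,\dots,V_k$ is such a clique in topological order, the edge $V_0\to V_k$ has the $k-1$ bypasses $V_0\to V_i\to V_k$. Deleting it leaves the other blocks untouched. So, by Lemma 2, deleting any subset of these $c(G)$ edges gives a graph $k,j$-indistinguishable from $G$. The resulting graphs have different skeletons, and therefore the extent of $G$ is at least $2^{c(G)}-1$.

Now choose $G$ uniformly at random, fix a block, and condition on the set of edges of $G$ that do not have both ends in that block. At most $3^{\binom{k+1}{2}}$ equally likely DAGs remain, since each pair in the block has three possible states. In at least one of them the block is a clique: take any one, and add the missing edges of the block along a topological order. Thus each block is a clique with conditional probability at least $\delta$, whatever happens in the other blocks. It follows that

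$$\Pr[c(G)=0]\le(1-\delta)^m\qquad\text{and}\qquad\mathbb E[c(G)]\ge\delta m.$$

The first inequality gives $p_{k,j}(n)\ge 1-(1-\delta)^m$. By Jensen's inequality, the second gives $E_{k,j}(n)\ge\mathbb E[2^{c(G)}]-1\ge2^{\delta m}-1$. $\square$
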